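\documentclass[11pt,leqno]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\unc}{\operatorname{unc}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\bnu}{\bar\nu}

\title{\Large Outlier Explanation by Short Rules:\\ Sharp Approximation Bounds When Normal Features Are Independent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A coverage-based explanation is a list of rules that holds on the outliers and on few normal instances. The known approximation factors for finding the purest explanation grow polynomially with the number of candidate rules. We show that this growth disappears when the features of the \emph{normal} instances are independent or weakly dependent, with no assumption on the outliers. Consider $o$ outliers, rules of length at most $\ell$, and independent normal features. For $\ell\le 3$ we determine the approximation threshold: assuming $\mathrm{P}\ne\mathrm{NP}$, it is asymptotic to $(e/(e-1))^{\ell-1}\ln o$, and a greedy algorithm attains it. For larger $\ell$ the leading constant lies between $(e/(e-1))^{\ell-1}$ and $2^{\ell-1}$. On arbitrary data the same algorithm has factor $\Lambda(1+\ln o)$, where $\Lambda$ is a measure of dependence that can be computed from the normal instances. We also give a bicriteria guarantee for explanations with a budget on their size.
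\end{abstract}

\section{Introduction}

Outlier explanation starts from data whose outliers are already marked and asks for a readable account of what sets them apart. Wu, Akoglu and Davidson~\cite{WAD} cast this as a covering problem. An explanation is a subset of $d$ candidate tags, and it should cover the $o$ outliers while covering few normal instances. Weighted cross coverage minimization (WCCM) minimizes a weighted sum of the two kinds of error. Budgeted cross coverage minimization (BCCM) limits the number of tags and the number of missed outliers.

\textbf{The Need for a Useful Guarantee.} The factor given in~\cite{WAD} for WCCM is $d\ln o$, and no factor is given for BCCM. The experiments there use $d=2{,}000$, so the bound says little about the explanations found. The best general factor has since improved to $d^{1/3}$ times logarithms~\cite{CMV}, and for arbitrary inputs a polynomial factor is conjectured to be necessary.

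These bounds ignore two aspects of the application. First, tags are short conjunctions of features; those in~\cite{WAD} have at most three predicates. Second, the two classes are not alike. Normal behavior can often be modeled, whereas outliers should be allowed to be arbitrary. We ask how well one can explain arbitrary outliers when only the normal class has structure.

\textbf{Method of Explanation.} Structure alone does not rescue the usual greedy method, which charges each tag for all the normal instances it covers. Take independent binary features $x,y_1,z_1,\dots,y_s,z_s$, where $x$, $y_j$ and $z_j$ hold on a normal instance with probabilities $1/s$, $1/2$ and $1/(4s)$. Let outlier $j$ have exactly the features $x,y_j,z_j$, and let the tags be $x\wedge y_j$ and $z_j$. The tags $z_j$ look cheaper, but together they cover a constant fraction of the normal instances. The tags $x\wedge y_j$ together cover at most a fraction $1/s$.

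The remedy is to pay once for the shared sub-rule $x$ and then take its extensions for free. We prove that under weak dependence, shared sub-rules account for all the overlap among tags up to a factor that does not depend on $d$. For independent features and length at most three, we find that factor exactly and show that no efficient algorithm can avoid it.

Let $c=1-1/e$, let $H_o\le 1+\ln o$ be the harmonic number, and let $\ell$ bound the length of a tag. The results are as follows.
\begin{itemize}
\item For independent normal features and $\ell\le3$, the approximation threshold of WCCM is asymptotic to $c^{-(\ell-1)}\ln o$, assuming $\mathrm{P}\neq\mathrm{NP}$. For $\ell=3$ this is about $2.503\ln o$. For every fixed $\ell$, the leading constant is between $c^{-(\ell-1)}$ and $2^{\ell-1}$ (Theorems~\ref{thm:hard} and~\ref{thm:sharp}).
\item On every input, WCCM can be approximated within $\Lambda H_o$, where the \emph{dependence number} $\Lambda\le d$ does not involve the outliers (Theorem~\ref{thm:general}). For Markov random fields with bounded interactions, and for features with a dependency graph of bounded degree, $\Lambda=2^{O(\ell)}$.
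\item For BCCM we meet the coverage requirement with at most $4\Lambda H_o$ times the optimal cross coverage and at most $3.2H_o$ times the budget (Theorem~\ref{thm:bccm}).
\end{itemize}

\section{Related Work}

WCCM is a weighted form of positive-negative partial set cover~\cite{Miettinen}, which is closely related to red-blue set cover~\cite{Carr}. Peleg~\cite{Peleg} obtained a factor of about $\sqrt d$ for the latter. Chlamt\'a\v{c}, Makarychev and Vakilian~\cite{CMV} improved this to $\widetilde O(d^{1/3})$, also for the partial version, and proved hardness of nearly $d^{1/4}$ under the Hypergraph Dense-vs-Random Conjecture. Work on abduction studies explanations by short conjunctions under arbitrary distributions. Its factors grow with the square root of the number of candidates~\cite{ZMJ} or linearly with the number of rules in the optimum~\cite{JLM}. Work on cluster description~\cite{DGR,Sambaturu} optimizes the size of disjoint descriptions and does not address purity.

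Our analysis borrows from probabilistic combinatorics. Fractional covers by subsets, and their duality with spread measures, are due to Talagrand~\cite{Talagrand}. They are central to later work on sunflowers and thresholds~\cite{ALWZ,FKNP,PP}. For independent features, the second moment bound $2^\ell$ is a standard kind of calculation in that area (see~\cite{Rossman}). The case $k=2$ of Lemma~\ref{lem:gamma} is a Poisson form of the theorem of Kahn~\cite{Kahn}, Galvin and Tetali~\cite{GT}, and Zhao~\cite{Zhao} on independent sets in regular graphs. We prove it directly with a Poisson clock, in the spirit of~\cite{CCPV}. Our lower bound multiplies two known gap problems~\cite{Feige,EFS,Moshkovitz,DS}, and our budgeted algorithm adapts the greedy method for facility location~\cite{Hochbaum}. To our knowledge, the approximation guarantees, the decomposition in Lemma~\ref{lem:core}, and the matching hardness are new.

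\section{Problem Definition and Formulation}

\subsection{Notations}
\begin{itemize}
\item An instance assigns values to finitely many features $X_1,X_2,\dots$, each with a finite domain. A \emph{predicate} has the form $X_i=v$.
\item A \emph{rule} is a set of predicates on distinct features. It \emph{covers} the instances that satisfy all its predicates. The empty rule covers everything.
\item $\mT$ is a given set of $d$ rules, the \emph{tags}, each with at most $\ell$ predicates. $\mS$ is the set of all subsets of tags, the \emph{sub-rules}. Thus $|\mS|\le2^\ell d$.
\item $\mO$ is an arbitrary list of $o$ outliers. For a description $\mY\subseteq\mT$, $\unc(\mY)$ is the number of outliers that no tag of $\mY$ covers.
\item $\mu$ is the distribution of a normal instance. It may be uniform on a list of $n$ instances, or it may be a model.
\item $\mu(S)$ is the probability that rule $S$ holds, and $\mu(T\mid S)$ is the probability that $T$ holds given that $S$ does. $\mu[\mY]$ is the probability that at least one tag of $\mY$ holds.
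\end{itemize}
Our algorithms use $\mu$ only through the numbers $\mu(S)$ for $S\in\mS$. They run in time polynomial in $2^\ell$ and the input size.

\subsection{Cross Coverage Minimization}
For $\lambda>0$, $\theta\ge1$ and $\rho\in[0,1)$, the two problems are
\begin{align}
&\min_{\mY\subseteq\mT}\ \mu[\mY]+\lambda\unc(\mY), &&\bullet\ \text{WCCM}\\
&\min_{\mY\subseteq\mT}\ \mu[\mY]\quad\text{s.t.}\quad|\mY|\le\theta,\ \ \unc(\mY)\le\rho o. &&\bullet\ \text{BCCM}
\end{align}
When $\mu$ is uniform on $n$ instances, these are the problems of~\cite{WAD} with the objective divided by $n$.

\subsection{The Dependence Number}
The \emph{dependence number} $\Lambda\ge1$ is the least number with the following property. For every tag $T$ with $\mu(T)>0$, there are coefficients $z_S\ge0$, $S\in\mS$, such that $\sum_Sz_S\le\Lambda$ and
\begin{equation}\label{eq:lambda}
\mu(T'\mid T)\ \le\ \sum_{S\subseteq T'}z_S\,\mu(T'\mid S)\qquad\text{for all tags $T'$ with $\mu(T')>0$.}
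\end{equation}
Informally, whatever $T$ reveals about other tags is also revealed by a few sub-rules. Given the pairwise probabilities of the tags, $\Lambda$ is computed by one linear program per tag.

\begin{proposition}\label{prop:lambda}
\begin{enumerate}
\item[(a)] If no normal instance has more than $f\ge1$ tags, then $\Lambda\le f$. In particular $\Lambda\le d$.
\item[(b)] If the features are $2\ell$-wise independent under $\mu$, then $\Lambda\le2^\ell$.
\item[(c)] Suppose $\mu$ has full support, and the conditional probability of any predicate, given all other features, varies by a factor of at most $\kappa$. Then $\Lambda\le(2\kappa)^\ell$.
\item[(d)] Suppose there is a graph of maximum degree $\Delta$ on the features such that any two disjoint sets of features with no edge between them are independent. Then $\Lambda\le(e(2\Delta+1))^\ell$.
\end{enumerate}
\end{proposition}
\begin{proof}
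(a) Put $z_{T'}=\mu(T'\mid T)$ for each tag $T'$. The sum is the expected number of tags on an instance covered by $T$.

(b) If $T$ and $T'$ give different values to some feature, then $\mu(T'\mid T)=0$. Otherwise $\mu(T'\mid T)=\mu(T'\mid T\cap T')$. Put $z_S=1$ for $S\subseteq T$.

(c) Applying the chain rule to the predicates of $T'\setminus T$ gives $\mu(T'\mid T)\le\kappa^\ell\mu(T'\mid T\cap T')$. Put $z_S=\kappa^\ell$ for $S\subseteq T$.

(d) Let $N$ consist of the features of $T$ and their neighbors. Call a set of at most $\ell$ features \emph{near} if each of its connected components meets $N$. Put $z_S=\mu(S\mid T)$ if the feature set of $S$ is near, and $z_S=0$ otherwise. Given $T'$, let $S\subseteq T'$ be formed by the components that meet $N$. The features of $T'\setminus S$ are independent of those of $S$ and $T$ together. Hence $\mu(T'\mid T)=z_S\,\mu(T'\mid S)$.

Distinct rules on one feature set are mutually exclusive, so $\sum_Sz_S$ is at most the number of near sets. A near set can be recovered by asking first about the members of $N$ and then about the neighbors of each member found. This takes at most $\ell(2\Delta+1)$ questions, with at most $\ell$ positive answers. There are at most $(e(2\Delta+1))^\ell$ such sequences of answers.
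\end{proof}

For example, (c) holds with $\kappa=e^{4\beta}$ for an Ising model whose couplings at each site have total absolute value at most $\beta$. The external fields are unrestricted, so features may be arbitrarily rare.

\subsection{Complexity Results}
We use two known gap problems. Both come with polynomial-time reductions from 3SAT.
\begin{itemize}
\item[(G1)] (\cite[Proposition~3.2]{EFS}, extending~\cite{Feige}.) Fix $M>1$ and $0<\eta<1/e$. The input is an integer $k$ and a family $\mA$ of subsets of $U$, each of size $|U|/k$. In the yes case, some $k$ sets cover $U$. In the no case, any $\beta k$ sets with $\beta\le M$ cover at most a fraction $1-e^{-\beta}+\eta$ of $U$.
\item[(G2)] (\cite{Moshkovitz,DS}.) Fix $\varepsilon>0$. The input is an integer $k_0$ and a family $\mA_0$ with union $U_0$. In the yes case, some $k_0$ sets cover $U_0$. In the no case, every cover has at least $(1-\varepsilon)k_0\ln|U_0|$ sets. The reduction produces at least as many elements as the formula has clauses.
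\end{itemize}

\begin{theorem}\label{thm:hard}
Fix $\ell\ge1$ and $A<c^{-(\ell-1)}$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates WCCM within $A\ln o$ for all large $o$, even if the features are binary and independent under $\mu$. The same holds for BCCM with $\rho=0$, even for algorithms that may exceed the budget by any amount. Both statements also hold when $\mu$ is uniform on an explicit list with $2\ell$-wise independent features.
\end{theorem}
\begin{proof}
Let $\varepsilon>0$ be small, and put $M=\ln(1/\varepsilon)$ and $\eta=\varepsilon^2/2$. Given a formula, build an instance of (G1). We may assume that $k$ exceeds any given constant, since otherwise exhaustive search decides the instance. Pad the same formula with trivial clauses and build an instance of (G2) with $|U_0|\ge|U|^{\ell/\varepsilon}$. Choose a prime $q\ge\max(|\mA|,|\mA_0|,k)/\varepsilon$ of polynomial size. Put $p=\lceil q/k\rceil/q$, so that $1/k\le p\le(1+\varepsilon)/k$.

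\emph{Construction.} There are $\ell$ blocks of binary features, all independent under $\mu$. Block $0$ has a feature for each set of $\mA_0$, equal to $1$ with probability $1/q$. Each block $j=1,\dots,\ell-1$ has a feature for each set of $\mA$, equal to $1$ with probability $p$. The tags are all rules that require one feature from each block to be $1$.

There is an outlier for each $(u_0,\dots,u_{\ell-1})\in U_0\times U^{\ell-1}$. In block $j$ it has value $1$ exactly on the sets containing $u_j$. Thus $\ln o\le(1+\varepsilon)\ln|U_0|$. Put $\lambda=1$ and $\theta=k_0k^{\ell-1}$.

Say that a set $J$ of features in one block is \emph{hit} if one of them is $1$. Once all other blocks are fixed, the event that some tag of $\mY$ holds is the event that a certain set $J$ in this block is hit. This gives a replacement principle:
\begin{itemize}
\item[($*$)] Suppose the blocks are independent. If changing the distribution of one block multiplies every hitting probability by at most $K$, then it multiplies the probability of every description by at most $K$.
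\end{itemize}

\emph{Yes case.} Take all tags that use a cover of size $k_0$ in block $0$ and a cover of size $k$ in every other block. These $\theta$ tags cover all outliers. Since $k$ is large, their cost is at most
\begin{equation}\label{eq:yes}
\frac{k_0}{q}\bigl(1-(1-p)^k\bigr)^{\ell-1}\le\frac{k_0}{q}(c+\varepsilon)^{\ell-1}.
\end{equation}

\emph{No case.} For $J\subseteq\mA$ of size $\beta k$, let $\cov(J)$ be the fraction of $U$ it covers. Then
\begin{equation}\label{eq:mult}
1-(1-p)^{|J|}\ \ge\ 1-e^{-\beta}\ \ge\ (1-\varepsilon)\cov(J).
\end{equation}
For $\beta\le\varepsilon$ this follows from $\cov(J)\le\beta$. For $\varepsilon\le\beta\le M$ it follows from (G1), because $\eta\le\varepsilon(1-e^{-\beta})$. For $\beta>M$ it follows from $\cov(J)\le1$.

Let $\mY$ cover all outliers. Replace blocks $1,\dots,\ell-1$, one at a time, by the incidence vectors of independent uniform elements $u_1,\dots,u_{\ell-1}\in U$. By ($*$) and~\eqref{eq:mult}, the probability of $\mY$ grows by a factor of at most $(1-\varepsilon)^{-(\ell-1)}$.

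Now fix $u_1,\dots,u_{\ell-1}$, and let $J$ be the set of features in block $0$ that complete a tag of $\mY$. Every outlier $(u_0,u_1,\dots,u_{\ell-1})$ is covered, so $J$ covers $U_0$. Since $|J|\le\varepsilon q$, it is hit with probability at least $(1-\varepsilon)|J|/q$. Therefore
\begin{equation}\label{eq:no}
\mu[\mY]\ \ge\ (1-\varepsilon)^{\ell+1}\,\frac{k_0}{q}\,\ln|U_0|.
\end{equation}
A description that misses an outlier costs at least $1\ge\mu[\mT]$, so its cost obeys the same bound. The ratio of~\eqref{eq:no} to~\eqref{eq:yes} is at least $(1-O(\varepsilon))\,c^{-(\ell-1)}\ln o$.

\emph{Explicit data and evaluation.} Define $\mu'$ by choosing, independently for each block, a random polynomial of degree less than $s$ over $\mathbb F_q$. Here $s\ge2\ell$ is a constant. Evaluate the polynomial at a distinct point for each feature of the block. Set the feature to $1$ when the value lies in a fixed set, of size $1$ in block $0$ and size $pq$ elsewhere. Then $\mu'$ is uniform on a list of $q^{s\ell}$ instances. Its features are $s$-wise independent and have the same marginals as under $\mu$.

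Let $J$ be a set in one block whose marginals sum to $\beta$. By the Bonferroni inequalities, its hitting probabilities under $\mu$ and $\mu'$ differ by at most $\beta^s/s!$. For large $s$ this is at most $\varepsilon(1-e^{-\beta})$ whenever $\beta\le M+1$. If $\beta>M+1$, passing to a subset with sum in $[M,M+1]$ shows that both probabilities are at least $(1-\varepsilon)^2$. So ($*$) gives $\mu'[\mY]=(1\pm O(\varepsilon))\mu[\mY]$ for every $\mY$.

The gap therefore holds for $\mu'$ too. For either distribution, we can estimate the cost of an algorithm's output within $1\pm O(\varepsilon)$ by counting on the list. For small $\varepsilon$, a factor $A\ln o$ then decides the formula.
\end{proof}

Some control on dependence is needed even for $\ell=2$. The next observation adapts the label cover reduction of~\cite{Carr}.

\begin{proposition}
Let $\ell=2$ and let $\mu$ be a mixture of two product distributions. For every $\varepsilon>0$, WCCM has no polynomial-time approximation within $2^{\log^{1-\varepsilon}d}$, unless $\mathrm{NP}$ has quasipolynomial-time algorithms.
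\end{proposition}
\begin{proof}
In Min-Rep we are given a bipartite graph on $N$ vertices, with each side partitioned into groups. We seek a smallest vertex set that induces an edge between every two adjacent groups. Under the stated assumption, it cannot be approximated within $2^{\log^{1-\varepsilon}N}$ for any $\varepsilon>0$~\cite{Kortsarz}.

Use a binary feature for each vertex, and for each edge a tag requiring both ends to be $1$. For each adjacent pair of groups, create an outlier that is $1$ exactly on those groups. Put $\lambda=1$, so that a description that misses an outlier can be replaced by $\mT$ at no loss. To draw a normal instance, choose a side at random and set it to $1$. Set each feature of the other side to $1$ independently with probability $1/N$. A description touching $r$ vertices has $r/(4N)\le\mu[\mY]\le r/(2N)$. So the reduction preserves factors up to $2$, and $d\le N^2$.
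\end{proof}

\section{Approximation Methods}

Both algorithms replace $\mu[\mY]$ by the cost of covering $\mY$ with sub-rules. Define
\begin{equation}\label{eq:tau}
\tau(\mY)=\min\Bigl\{\sum_{S\in\mS}\mu(S)g_S\ :\ g\ge0,\ \ \sum_{S\subseteq T}g_S\ge1\ \text{ for all }T\in\mY\Bigr\}.
\end{equation}
For weights $\nu_T\ge0$ on rules, write $\bnu(S)=\sum_{T\supseteq S}\nu_T$ and $|\nu|=\bnu(\emptyset)$. Call $\nu$ \emph{spread} if $\bnu(S)\le\mu(S)$ for every rule $S$. In particular, a spread $\nu$ has $|\nu|\le1$ and $\nu_T\le\mu(T)$. By linear programming duality,
\begin{equation}\label{eq:dual}
\tau(\mY)=\max\{|\nu|:\ \nu\text{ is spread and supported on }\mY\}.
\end{equation}
Below, sums involving $\nu$ range over its support, where $\mu(T)>0$.

\subsection{Approximation to WCCM}

For $S\in\mS$, let $C(S)$ be the set of outliers covered by some tag $T\supseteq S$. Algorithm~\ref{alg:wccm} runs greedy weighted set cover on the sets $C(S)$, with weights $\mu(S)$, and the single outliers, with weight $\lambda$. It then compares the result with the solution that buys only the empty sub-rule. It does not need to know $\Lambda$.

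\begin{algorithm}[h]
\caption{SubRule-WCCM}\label{alg:wccm}
\begin{algorithmic}[1]
\State $R\gets\mO$, $\mY\gets\emptyset$, $W\gets0$
\While{$R\ne\emptyset$}
\State among $S\in\mS$ with $C(S)\cap R\neq\emptyset$, find one of least price $\mu(S)/|C(S)\cap R|$
\If{such an $S$ exists and its price is at most $\lambda$}
\State for each outlier in $C(S)\cap R$, add to $\mY$ a tag $T\supseteq S$ that covers it
\State $R\gets R\setminus C(S)$, $W\gets W+\mu(S)$
\Else
\State remove one outlier from $R$, $W\gets W+\lambda$
\EndIf
\EndWhile
\If{$W>1+\lambda\unc(\mT)$}
\State replace $\mY$ by one covering tag for each outlier in $C(\emptyset)$
\EndIf
\State \Return $\mY$
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Analysis.} We compare the output with $\tau$, and then $\tau$ with the true cross coverage.

\begin{lemma}\label{lem:greedy}
For every $\mY^\star\subseteq\mT$, the output of Algorithm~\ref{alg:wccm} costs at most
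\[
\min\bigl\{H_o\bigl(\tau(\mY^\star)+\lambda\unc(\mY^\star)\bigr),\ \ 1+\lambda\unc(\mY^\star)\bigr\}.
\]
\end{lemma}
\begin{proof}
Each tag added in the loop contains a purchased sub-rule. By the union bound, the description at the end of the loop costs at most $W$.

An outlier covered by $T\in\mY^\star$ belongs to $C(S)$ for every $S\subseteq T$. So an optimal $g$ in~\eqref{eq:tau}, together with the single outliers missed by $\mY^\star$, is a fractional set cover of weight $\tau(\mY^\star)+\lambda\unc(\mY^\star)$. The greedy weight $W$ is at most $H_o$ times the weight of any fractional cover~\cite{Chvatal}. The final comparison gives the second bound, since $\unc(\mT)\le\unc(\mY^\star)$.
\end{proof}

\begin{lemma}\label{lem:moment}
For every $\mY\subseteq\mT$, we have $\tau(\mY)\le\Lambda\,\mu[\mY]$.
\end{lemma}
\begin{proof}
Let $\nu\neq0$ be spread and supported on $\mY$. Put $Z=\sum_T\nu_T\mathbf 1[T\text{ holds}]/\mu(T)$, so that $\Ex Z=|\nu|$. With $z^T$ denoting the coefficients for $T$ in~\eqref{eq:lambda},
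\[
\Ex Z^2=\sum_T\nu_T\sum_{T'}\nu_{T'}\frac{\mu(T'\mid T)}{\mu(T')}
\le\sum_T\nu_T\sum_{S:\,\mu(S)>0}z^T_S\,\frac{\bnu(S)}{\mu(S)}\le\Lambda|\nu|.
\]
By Cauchy--Schwarz, $\mu[\mY]\ge\Pr[Z>0]\ge(\Ex Z)^2/\Ex Z^2\ge|\nu|/\Lambda$. Now apply~\eqref{eq:dual}.
\end{proof}

\begin{theorem}\label{thm:general}
On every input, Algorithm~\ref{alg:wccm} approximates WCCM within $\Lambda H_o$.
\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lem:greedy} and~\ref{lem:moment} to an optimal $\mY^\star$.
\end{proof}

\subsection{The Sharp Factor for Independent Features}

In this subsection the features are independent under $\mu$. Given a spread $\nu$, toss an independent coin for each rule $T$ in its support, with heads probability $\nu_T/\mu(T)$. Let $E_T$ be the event that $T$ holds and its coin shows heads. Then
\begin{equation}\label{eq:pairs}
\Pr[E_T]=\nu_T,\qquad \Pr[E_T\cap E_{T'}]\le\frac{\nu_T\nu_{T'}}{\mu(T\cap T')}\quad(T\ne T').
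\end{equation}
Let $\Gamma_k\ge1$ be the least constant such that
\[
\Pr\Bigl[\bigcup_TE_T\Bigr]\ge\frac{|\nu|}{\Gamma_k}
\]
for every product distribution and every spread $\nu$ on rules of length at most $k$.

\begin{lemma}\label{lem:gamma}
$\Gamma_k\le2^k$ for all $k$, and $\Gamma_k\le c^{-k}$ for $k\le2$.
\end{lemma}
\begin{proof}
Write $m=|\nu|\le1$, and let $Z$ count the events $E_T$ that occur. For fixed $T$, the intersection $T\cap T'$ with $T'\ne T$ takes at most $2^k-1$ values, because it can equal $T$ only when $|T|<k$. By~\eqref{eq:pairs} and spreadness, $\Ex Z^2\le2^km$. Hence $\Pr[Z>0]\ge m/2^k$. This also settles $k=0$.

For $k=1$, the events belonging to one feature are disjoint. Different features, and the coin of the empty rule, are independent. So no event occurs with probability at most $e^{-m}\le1-cm$.

Now let $k=2$. Extend each shorter rule to length two by its own new constant features. This changes no event. It preserves spreadness, since a sub-rule with a new predicate lies in only one rule.

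For each predicate $u$ of positive probability, let $p_u$ be that probability. Let $h_{uv}=\nu_{\{u,v\}}/(p_up_v)\in[0,1]$, with $h_{uv}=0$ if $\{u,v\}$ is not in the support. Spreadness and double counting give
\begin{equation}\label{eq:degree}
\sum_vp_vh_{uv}\le1\ \text{ for all }u,\qquad\sum_{u,v}p_up_vh_{uv}=2m.
\end{equation}
View each feature as a point whose type is the predicate it satisfies. Join points of types $u$ and $v$ independently with probability $h_{uv}$. We must bound the probability that this graph has no edge.

\emph{Passing to a Poisson process.} One feature at a time, replace its point by a $\mathrm{Poisson}(1)$ number of independent copies. Copies of one feature are never joined to each other. Given the other points, each copy has an incident edge independently with some common probability $s$. The probability of no such edge changes from $1-s$ to $e^{-s}\ge1-s$. So it suffices to treat points of each type $u$ that arrive at rate $p_u$ for one unit of time.

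For a vector $x$ with entries $x_u\in[0,1]$, let $Q(t,x)$ be the expectation of $\prod_i(1-x_{u_i})\prod_{i<j}(1-h_{u_iu_j})$, where $u_1,u_2,\dots$ are the types that arrive by time $t$. We want to bound $Q(1,0)$. With $\sigma=\sum_up_u$,
\[
Q(t,x)=e^{-\sigma t}\sum_{r\ge0}\frac{t^r}{r!}\sum_{u_1,\dots,u_r}\ \prod_ip_{u_i}(1-x_{u_i})\prod_{i<j}(1-h_{u_iu_j}).
\]
Define $x^u$ by $1-x^u_v=(1-x_v)(1-h_{uv})$. Differentiating and separating $u_1$ gives $\partial_tQ=\mathcal LQ$, where
\[
(\mathcal LF)(t,x)=\sum_up_u\bigl[(1-x_u)F(t,x^u)-F(t,x)\bigr].
\]

\emph{An upper bound for $Q$.} Put $\gamma=1-e^{-t}$, $\alpha=\alpha(x)=\sum_up_ux_u$, and
\[
F(t,x)=(1+\gamma)^{-\alpha}(1-\gamma^2)^m.
\]
By~\eqref{eq:degree}, the increment $\delta_u=\alpha(x^u)-\alpha(x)=\sum_vp_vh_{uv}(1-x_v)$ lies in $[0,1]$. Convexity gives $(1+\gamma)^{-\delta_u}\le1-\delta_u\gamma/(1+\gamma)$. Using $(1-x_u)(1-x_v)\ge1-x_u-x_v$ and~\eqref{eq:degree} again,
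\[
\sum_up_u(1-x_u)\delta_u=\sum_{u,v}p_up_vh_{uv}(1-x_u)(1-x_v)\ge2m-2\alpha.
\]
Since $d\gamma/dt=1-\gamma$, it follows that
\[
\frac{\mathcal LF}{F}\le-\alpha-\frac{\gamma}{1+\gamma}(2m-2\alpha)=-\frac{\alpha(1-\gamma)+2m\gamma}{1+\gamma}=\frac{\partial_tF}{F}.
\]
The function $D=e^{\sigma t}(Q-F)$ therefore satisfies $D(0,x)=0$ and
\[
\partial_tD(t,x)\le\sum_up_u(1-x_u)D(t,x^u).
\]
So $D^+(t)=\max\{0,\max_xD(t,x)\}$ obeys $D^+(t)\le\sigma\int_0^tD^+$, and Gr\"onwall's inequality gives $D^+=0$. Hence $Q(1,0)\le(1-c^2)^m\le1-c^2m$.
\end{proof}

Lemma~\ref{lem:gamma} alone does not match the lower bound, whose exponent is $\ell-1$. The next lemma closes that gap. It shows that a description with small cross coverage splits into almost disjoint groups, each sharing a nonempty sub-rule.

\begin{lemma}\label{lem:core}
For every $\ell\ge1$ and $\varepsilon\in(0,1)$ there is $\delta=\delta(\ell,\varepsilon)>0$ such that
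\[
\tau(\mY)\le\delta\quad\Longrightarrow\quad\mu[\mY]\ge(1-\varepsilon)\,\frac{\tau(\mY)}{\Gamma_{\ell-1}}.
\]
\end{lemma}
\begin{proof}
Put $\eta=\varepsilon/(3\cdot8^\ell)$ and $L=\lceil3\cdot2^\ell/\varepsilon\rceil$. Define $a_0=1$, $a_{i+1}=\eta a_i^2$, and $\delta=a_L$. Take a spread $\nu$ on $\mY$ with $|\nu|=\tau(\mY)$. For sub-rules of its support, write $h(S)=\bnu(S)/\mu(S)\le1$.

\emph{Step 1: separating the scales.} Each tag has at most $2^\ell$ sub-rules, and the $L$ intervals $(a_{i+1},a_i]$ are disjoint. So for some $i<L$, the tags that have a sub-rule with $h(S)\in(a_{i+1},a_i]$ weigh at most $\varepsilon|\nu|/3$. Discard these tags, keeping $\bnu$ and $h$ unchanged. Put $a=a_i$ and $b=a_{i+1}$. Call $S$ \emph{heavy} if $h(S)>a$ and \emph{light} if $h(S)\le b$. Every sub-rule of a remaining tag is heavy or light. The empty rule is light, since $h(\emptyset)=|\nu|\le\delta$.

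\emph{Step 2: closing under intersection.} Discard every tag that contains heavy sub-rules $S,S'$ whose intersection $R$ is light. For such a pair, spreadness and independence give
\[
\bnu(S\cup S')\le\mu(S\cup S')=\mu(S)\mu(S')/\mu(R).
\]
For each $R$ we also have
\[
\sum_{S\supseteq R,\ S\text{ heavy}}\mu(S)\le\frac1a\sum_{S\supseteq R}\bnu(S)\le\frac{2^\ell\bnu(R)}{a}.
\]
The weight discarded in this step is thus at most
\[
\sum_{R\text{ light}}\frac{4^\ell\,\bnu(R)^2}{a^2\mu(R)}\le\frac{4^\ell b}{a^2}\sum_R\bnu(R)\le8^\ell\eta|\nu|=\frac{\varepsilon|\nu|}{3}.
\]

\emph{Step 3: grouping by cores.} The heavy sub-rules of a remaining tag $T$ are now closed under intersection. If there are any, call their intersection the \emph{core} of $T$. It is heavy, and hence nonempty. Group the tags by core, and put each tag with no heavy sub-rule in a group of its own.

Suppose $T$ and $T'$ remain and $T\cap T'$ is heavy. The core of $T$ lies in $T\cap T'$, so it is a heavy sub-rule of $T'$ and contains the core of $T'$. By symmetry the cores are equal. Tags in different groups therefore have light intersection. By~\eqref{eq:pairs},
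\begin{equation}\label{eq:cross}
\sum_{T,T'\text{ in different groups}}\Pr[E_T\cap E_{T'}]
\le\sum_T\nu_T\sum_{S\subseteq T,\ S\text{ light}}h(S)
\le2^\ell\eta|\nu|\le\frac{\varepsilon|\nu|}{3\Gamma_{\ell-1}}.
\end{equation}

\emph{Step 4: conditioning on a core.} Let $G$ be a group with core $C$. The rules $T\setminus C$, for $T\in G$, have length at most $\ell-1$. Give them the weights $\nu_T/\mu(C)$. These weights are spread, because $\bnu(S\cup C)/\mu(C)\le\mu(S)$ for each of their sub-rules $S$. They also define the same coins as before. Conditioning on $C$ yields
\[
\Pr\Bigl[\bigcup_{T\in G}E_T\Bigr]\ge\frac{1}{\Gamma_{\ell-1}}\sum_{T\in G}\nu_T.
\]
This bound is immediate for a group with one tag. Sum it over the groups, whose total weight is at least $(1-2\varepsilon/3)|\nu|$, and subtract~\eqref{eq:cross}. By the Bonferroni inequality, $\mu[\mY]\ge\Pr[\bigcup_TE_T]\ge(1-\varepsilon)|\nu|/\Gamma_{\ell-1}$.
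\end{proof}

\begin{theorem}\label{thm:sharp}
Fix $\ell\ge1$ and $\varepsilon\in(0,1)$, and let the features be independent under $\mu$. For all $o\ge o_0(\ell,\varepsilon)$, Algorithm~\ref{alg:wccm} approximates WCCM within $\Gamma_{\ell-1}H_o/(1-\varepsilon)$. Here $\Gamma_{\ell-1}\le2^{\ell-1}$ for all $\ell$, and $\Gamma_{\ell-1}\le c^{-(\ell-1)}$ for $\ell\le3$. For $\ell\le3$, no polynomial-time algorithm has a smaller leading constant unless $\mathrm P=\mathrm{NP}$.
\end{theorem}
\begin{proof}
Let $\mY^\star$ be optimal, and take $\delta$ from Lemma~\ref{lem:core}. If $\tau(\mY^\star)\le\delta$, that lemma and the first bound in Lemma~\ref{lem:greedy} give the stated factor. Otherwise $\mu[\mY^\star]\ge\delta/2^\ell$, by Lemma~\ref{lem:moment} and Proposition~\ref{prop:lambda}(b). The second bound in Lemma~\ref{lem:greedy} then gives the factor $2^\ell/\delta$, which is at most $H_o$ for large $o$. The remaining claims follow from Lemma~\ref{lem:gamma} and Theorem~\ref{thm:hard}.
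\end{proof}

\subsection{Approximation to BCCM}

We return to arbitrary $\mu$. With $\rho=0$, finding a feasible solution of BCCM is already set cover. So a logarithmic excess in the budget is unavoidable unless $\mathrm P=\mathrm{NP}$.

For a guess $B>0$ of $\tau(\mY^\star)$, Algorithm~\ref{alg:bccm} buys pairs $(S,\mZ)$, where $\mZ$ is a set of tags that contain $S$. Let $r$ be the number of outliers that still have to be covered. The weight and the gain of a pair are
\[
w(S,\mZ)=\frac{\mu(S)}{B}+\frac{|\mZ|}{\theta},\qquad
\phi(\mZ)=\min\{r,\ \text{number of outliers newly covered by }\mZ\}.
\]
Let $\mu_{\min}$ be the least positive value of $\mu(S)$ on $\mS$. We assume the instance is feasible.

\begin{algorithm}[h]
\caption{SubRule-BCCM}\label{alg:bccm}
\begin{algorithmic}[1]
\For{$i=0,1,2,\dots$}
\State $B\gets(5/4)^i\mu_{\min}/(4H_o)$, $r\gets\lceil(1-\rho)o\rceil$, $\mY\gets\emptyset$, $W\gets0$
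\While{$r>0$}
\For{$S\in\mS$ and $j=1,\dots,d$}
\State greedily pick a set $\mZ_{S,j}$ of at most $j$ tags containing $S$ to cover new outliers
\EndFor
\State let $(S,\mZ)$ minimize $w/\phi$ among the pairs $(S,\mZ_{S,j})$ with positive gain
\State $r\gets r-\phi(\mZ)$, $W\gets W+w(S,\mZ)$, $\mY\gets\mY\cup\mZ$
\EndWhile
\If{$W\le2H_o/c$} \Return $\mY$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:bccm}
Let $\mY^\star$ be optimal for BCCM. Algorithm~\ref{alg:bccm} returns a description $\mY$ with
\[
\unc(\mY)\le\rho o,\qquad|\mY|\le3.2H_o\,\theta,\qquad\mu[\mY]\le4\Lambda H_o\,\mu[\mY^\star].
\]
\end{theorem}
\begin{proof}
We first show that a run with $B\ge\tau(\mY^\star)$ is accepted. Let $g$ attain $\tau(\mY^\star)$. For $S\subseteq T\in\mY^\star$, put $x_{S,T}=g_S/\sum_{S'\subseteq T}g_{S'}$. Then $x_{S,T}\le g_S$ and $\sum_{S\subseteq T}x_{S,T}=1$. For $0\le t<g_S$, let
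\[
\mZ_S(t)=\{T\in\mY^\star:\ T\supseteq S,\ x_{S,T}>t\}.
\]

At any iteration, $\mY^\star$ covers at least $r$ outliers that are still uncovered. Assign $r$ of them to tags of $\mY^\star$ that cover them, and let $r_T$ be the number assigned to $T$. Then $\phi(\mZ)\ge\sum_{T\in\mZ}r_T$ for all $\mZ\subseteq\mY^\star$. Consequently
\[
\sum_S\int_0^{g_S}\phi(\mZ_S(t))\,dt\ge r,\qquad
\sum_S\int_0^{g_S}w(S,\mZ_S(t))\,dt=\frac{\tau(\mY^\star)}{B}+\frac{|\mY^\star|}{\theta}\le2.
\]
So some pair has $w/\phi\le2/r$. Greedy maximum coverage attains a fraction $c$ of the best coverage for each size~\cite{NWF}. Hence the chosen pair has $w/\phi\le2/(cr)$. Summing over the iterations gives $W\le2H_o/c$.

An accepted run meets the coverage requirement. It has $|\mY|\le\theta W\le3.2H_o\theta$ and $\mu[\mY]\le BW$. If $\tau(\mY^\star)=0$, the first run is accepted. In that run any sub-rule of positive probability has weight at least $4H_o>W$, so $\mu[\mY]=0$. Otherwise $\tau(\mY^\star)\ge\mu_{\min}$, and the accepted guess is at most $\frac54\tau(\mY^\star)$. Then $\mu[\mY]\le\frac{5}{2c}H_o\tau(\mY^\star)\le4H_o\tau(\mY^\star)$, and Lemma~\ref{lem:moment} finishes the proof. Since $\tau\le1$, the number of runs is polynomial.
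\end{proof}

\subsection{Extensions to Samples and Multiple Outlier Groups}

Suppose the normal instances are $n$ independent draws from a model $\mu$, and the tags are fixed beforehand with $\mu(T)\ge p$. Let $n\ge K(d+\ell+\ln(1/\xi))/(\varepsilon^2p)$ for a suitable absolute constant $K$. By the Chernoff bound, with probability $1-\xi$ all $2^d$ descriptions and all sub-rules have empirical probability within a factor $1\pm\varepsilon$ of their probability under $\mu$. Our approximation factors then hold for the empirical objective, up to a factor $1+O(\varepsilon)$. The algorithms need not know the model.

The multi-group problem D-WCCM of~\cite{WAD} has one description per outlier group. It charges the weight of an instance if a description of another group covers it, or if it is an outlier missed by its own description. Charging the two errors separately changes the objective by a factor of at most $2$. Let $\mu$ be the normalized weight on all instances. For each tag $T$ and group $k$, form the rule ``$T$, and not in group $k$,'' and let it serve the outliers of group $k$ on which $T$ holds. The proof of Theorem~\ref{thm:general} allows any coverage relation on the outliers and a separate penalty for each. It therefore gives the factor $2\Lambda'H_o$, where $\Lambda'$ is the dependence number of the new rules. Unlike $\Lambda$, this number also depends on the outliers.

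\section{Conclusion}

Explanations by short rules can be approximated within a factor that does not depend on the number of candidate rules, provided the normal features are weakly dependent. Nothing is required of the outliers. For independent features and rules of length at most three, charging for shared sub-rules is optimal, including the leading constant.

For $\ell\ge4$ we have not determined that constant. It lies between $c^{-(\ell-1)}$ and $2^{\ell-1}$. We conjecture that $\Gamma_k\le c^{-k}$ for all $k$, which by Theorem~\ref{thm:sharp} would make Algorithm~\ref{alg:wccm} optimal for every length. Our results are theoretical, and the size of $\Lambda$ on real data remains to be measured.

\end{document}
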